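# A short proof of the sequencing depth bound for single-cell RNA-sequencing in Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much error does a finite budget of reads add to an empirical distribution of cells? Kim, Kubal and Schiebinger showed that $m$ reads, spread over about $m^{k/(k+2)}$ cells, recover a population of intrinsic dimension $k$ up to Wasserstein error $O(m^{-1/(k+2)})$. We give a short, self-contained proof. One identity bounds the whole sequencing error by the Euclidean norm of a sum of independent vectors, one for each read, and Chebyshev's inequality controls that norm. The dependence on sparsity is preserved, and the failure probability for $n$ cells improves from $O(n^{-\alpha/2})$, $\alpha<1$, to $O(1/n)$.

*MSC:* 62G05, 49Q22. *Keywords:* RNA sequencing, Wasserstein distance, sequencing depth, empirical distribution.

## 1. Introduction

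Single-cell RNA sequencing observes a population through two rounds of sampling. Cells are drawn from the population, and then reads are drawn from the cells, each read reporting one transcript of one gene. The result is an empirical distribution whose atoms have been displaced by noise.

When the number of reads is fixed, adding cells reduces the first sampling error and increases the second. Kim, Kubal and Schiebinger [KKS] quantified this trade-off in Wasserstein distance for nonparametric populations. This paper gives a simpler proof of their allocation theorem.

### 1.1. Setup and contributions

There are $d$ genes, $n$ cells and $m$ reads. The expression profiles $X_1,\dots,X_n$ are i.i.d. with law $\mu$ on the probability simplex $\Delta\subset\mathbb R^d$. The cells carry positive weights $u_1,\dots,u_n$ with sum one. In [KKS], $u_i=U_i/\sum_l U_l$, where the pairs $(X_i,U_i)$ are drawn independently from a joint law. Our proofs allow any random weights, with any dependence on the profiles.

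Given the profiles and weights, the $m$ reads are independent, and each falls on gene $g$ of cell $i$ with probability $u_iX_{ig}$. If cell $i$ receives $m_i>0$ reads, its measured profile $\widehat X_i$ is its vector of gene counts divided by $m_i$. If $m_i=0$, then $\widehat X_i$ is an arbitrary point of $\Delta$. The true and noisy empirical distributions are
$$
\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \widehat\mu_n(m)=\frac1n\sum_{i=1}^n\delta_{\widehat X_i}.
$$

As in [KKS], there are two questions.

- (I) How large must $m$ be for $\widehat\mu_n(m)$ to be close to $\mu_n$?
- (II) How should $n$ grow with $m$ for $\widehat\mu_n(m)$ to be close to $\mu$?

Theorem 2.3 answers (I) and implies [KKS, Theorem 2.4]. Theorem 2.5 and Corollary 2.6 answer (II) and imply the main result, [KKS, Theorem 2.6 and Corollary 2.8]. The lower bounds of [KKS] are separate statements, which we neither use nor reprove.

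The difficulty lies in the denominators $m_i$, which are random, dependent and sometimes zero. We remove them by a deterministic inequality before taking any expectation. What remains is a quadratic function of the independent reads.

### 1.2. Comparison to related work

The proof in [KKS] treats one cell at a time. It conditions on $m_i$, applies a multinomial tail bound, and constructs a discretized variable that stochastically dominates the error of the cell. The mean of that variable is estimated, in two regimes, from the binomial generating function. Two further concentration steps handle the total sparsity and the sum of the dominating variables. Answering (I) in this way takes six lemmas. Section 3.1 replaces them with one identity and one variance computation.

Both of these ingredients are classical. The identity is the one behind the Massera–Schäffer inequality for normalized vectors [MS], which has also been used to pass from frequency matrices to transition matrices [ZW]. The variance computation is the usual one for a degenerate $U$-statistic [H1]. Our contribution is the reduction of the sequencing error to a suitably weighted statistic of this kind.

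For (II), one must also compare $\mu_n$ with $\mu$. Here [KKS] quote an expectation bound and a concentration inequality of Weed and Bach [WB], who build on Dudley [D] and on Boissard and Le Gouic [BL]; see [DFM] for recent developments. To be self-contained, we prove the required consequence as Lemma 3.1. Its scales, nested partitions and coupling come from [BL, WB]. We shorten their argument by discarding one exceptional set at the outset and working directly in probability, using the union bound that underlies the Bretagnolle–Huber–Carol inequality [VW, Appendix A.6]. A reader who takes [WB] as given, as [KKS] do, can skip that lemma.

Related allocation problems have been studied for other estimators. Zhang, Ntranos and Tse [ZNT] treat empirical Bayes estimation of gene-level quantities. Liu [L] obtains minimax rates for a distribution of means when replication may be unequal. Our subject is the uncorrected distribution $\widehat\mu_n(m)$.

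### 1.3. Organization

Section 2 gives the definitions and statements. Section 3 contains the proofs, and Section 4 concludes.

## 2. Main results

### 2.1. Preliminaries

Equip $\Delta$ with the $\ell_q$ distance, for any $q\in[1,\infty]$. This distance is at most the $\ell_1$ distance, and hence at most $2$. The $p$-Wasserstein distance is
$$
W_p(\nu,\nu')=\inf_\pi\Big(\int\|x-y\|_q^p\,d\pi(x,y)\Big)^{1/p},
$$
where $\pi$ ranges over the couplings of $\nu$ and $\nu'$.

**Definition 2.1** ([WB]). Let $\mathcal N(r,\tau)$ be the least number of closed balls of diameter $r$ whose union has $\mu$-mass at least $1-\tau$. The upper Wasserstein dimension of $\mu$ is
$$
d_p^*(\mu)=\inf\Big\{t>2p:\ \limsup_{r\to0}\frac{\log\mathcal N(r,r^{tp/(t-2p)})}{-\log r}\le t\Big\}.
$$

If $k>d_p^*(\mu)$, then some $t<k$ belongs to this set. Since $tp/(t-2p)$ decreases in $t$, there is $r_*\in(0,1)$ such that
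$$
\mathcal N(r,r^\beta)\le r^{-k}\quad\text{for all }0<r\le r_*,\qquad\text{where }\beta=\frac{kp}{k-2p}. \tag{2.1}
$$
This is the only property of the dimension that we use.

Let $\|x\|_0$ be the number of nonzero coordinates of $x$. For $X\sim\mu$, put
$$
s=\mathbb E\|X\|_0,\qquad \kappa=\frac{\mathbb E\|X\|_0^2}{s^2}.
$$
Thus $s\ge1$ is the average sparsity, and $1\le\kappa\le \operatorname{ess\,sup}\|X\|_0/s$.

### 2.2. Theorems

Most cells need a fair chance of being read. The following condition is [KKS, Assumption 2.3].

**Assumption 2.2.** There are a constant $c_*>0$ and integers $b_n=o(\sqrt{n\log n})$ such that, almost surely, $u_i\ge c_*/n$ for all but at most $b_n$ indices $i$.

The first theorem bounds the error caused by sequencing.

**Theorem 2.3.** *Let $p\in[1,2]$ and let Assumption 2.2 hold. For all $m,n\ge1$,*
$$
\mathbb E\,W_p(\widehat\mu_n(m),\mu_n)\le 2\sqrt{\frac{sn}{c_*m}}+2\Big(\frac{b_n}{n}\Big)^{1/p}, \tag{2.2}
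$$
*and, with probability at least $1-11\kappa/n$,*
$$
W_p(\widehat\mu_n(m),\mu_n)\le 3\sqrt{\frac{sn}{c_*m}}+2\Big(\frac{b_n}{n}\Big)^{1/p}. \tag{2.3}
$$
*For $\alpha,\epsilon\in(0,1)$, the right side of (2.3) is at most $\epsilon$ whenever $b_n\le n(\epsilon/20)^p$ and*
$$
m\ge\frac{32(1+\alpha)sn}{c_*\epsilon^2}\Big(1-\epsilon^p\sqrt{\frac{\alpha\log n}{n}}\Big). \tag{2.4}
$$

Condition (2.4) is the read budget of [KKS]. The condition on $b_n$ holds for each fixed $\epsilon$ once $n$ is large. In the model of [KKS] it is not needed at all, for the following reason.

**Remark 2.4.** If $u_i=U_i/\sum_lU_l$ with i.i.d. $U_i>0$, then one may take $b_n=0$ in Assumption 2.2.

Indeed, suppose that $\operatorname{ess\,inf}U<c_*\operatorname{ess\,sup}U$. Choose $a<c_*a'$ with $\mathbb P(U\le a)>0$ and $\mathbb P(U\ge a')>0$. With positive probability, the first $b_n+1$ of the $U_i$ are at most $a$ and the rest are at least $a'$. Then $b_n+1$ weights are at most $a/((n-b_n-1)a')$. For large $n$ this is below $c_*/n$, contrary to the assumption. Hence $\operatorname{ess\,inf}U\ge c_*\operatorname{ess\,sup}U$, and almost surely every $u_i$ is at least $c_*/n$.

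Since $W_p\le2$ always, Theorem 2.3 therefore gives both assertions of [KKS, Theorem 2.4], uniformly in $\epsilon$. For general weights a term of order $(b_n/n)^{1/p}$ is unavoidable: $\mu$ may be a point mass at one vertex of $\Delta$, with $b_n$ unread cells assigned to another vertex.

Adding the error caused by sampling cells gives the main theorem.

**Theorem 2.5.** *Let $p\in[1,2]$ and $k>\max\{d_p^*(\mu),2p\}$, and let Assumption 2.2 hold. Put $L=(1-3^{p-k/2})^{-1}$. There is $n_0$ such that, for all $n\ge n_0$ and $m\ge1$, with probability at least $1-12\kappa/n$,*
$$
W_p(\widehat\mu_n(m),\mu)\le 3\sqrt{\frac{sn}{c_*m}}+29L\,n^{-1/k}. \tag{2.5}
$$
*If (2.4) holds with $\epsilon=n^{-1/k}$, the right side is at most $30L\,n^{-1/k}$.*

The value $\epsilon=n^{-1/k}$ is the one chosen in the proof of [KKS, Theorem 2.6]. As there, the constant in the rate depends only on $k$ and $p$.

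The threshold $n_0$, which is implicit in the $O$-notation of [KKS], depends on $k$, $p$, $r_*$ and $(b_n)$. It has to depend on $\mu$. For the uniform law on $d\ge2n$ vertices, every $k>2p$ is admissible, yet every measure with $n$ atoms is at distance at least $1/4$.

Balancing the two terms in (2.5) gives the allocation rule.

**Corollary 2.6.** *Under the hypotheses of Theorem 2.5, let $m\to\infty$ with $n\asymp(m/s)^{k/(k+2)}$. Then*
$$
W_p(\widehat\mu_n(m),\mu)\le C\Big(\frac sm\Big)^{1/(k+2)}
$$
*with probability $1-O\big(\kappa\,(m/s)^{-k/(k+2)}\big)$. Here $C$ depends only on $k$, $p$, $c_*$ and the constants in $\asymp$.*

Since $k/(k+2)>1/2$, this improves the failure probability $O((m/s)^{-\alpha/3})$ of [KKS, Corollary 2.8] for every $\alpha\in(0,1)$.

## 3. Proofs

### 3.1. Proof of Theorem 2.3

Write $s_i=\|X_i\|_0$ and $G=\{i:u_i\ge c_*/n\}$. Let $\mathbb E'$ and $\operatorname{Var}'$ denote expectation and variance given all profiles and weights.

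**Removing the denominators.** Let $Y_i$ be the vector of gene counts of cell $i$ divided by the total budget $m$, and put $R_i=Y_i-u_iX_i$. We have $Y_i=(m_i/m)\widehat X_i$, even when $m_i=0$. Therefore
$$
u_i(\widehat X_i-X_i)=R_i-\Big(\frac{m_i}{m}-u_i\Big)\widehat X_i. \tag{3.1}
$$
The scalar $m_i/m-u_i$ is the sum of the coordinates of $R_i$, and $\|\widehat X_i\|_1=1$. Almost surely $R_i$ vanishes outside the support of $X_i$. By the triangle and Cauchy–Schwarz inequalities,
$$
u_i\|\widehat X_i-X_i\|_1\le2\|R_i\|_1\le2\sqrt{s_i}\,\|R_i\|_2 .
$$
Since $1/n\le u_i/c_*$ for $i\in G$, it follows that
$$
\frac1n\sum_{i\in G}\|\widehat X_i-X_i\|_1^2\le\frac{4T}{c_*m},\qquad\text{where }\ T=m\sum_{i\in G}\frac{s_i}{u_i}\|R_i\|_2^2 .
$$
Now couple $\widehat X_i$ with $X_i$. There are at most $b_n$ cells outside $G$, and each moves a distance at most $2$. As $p\le2$,
$$
W_p(\widehat\mu_n(m),\mu_n)\le2\sqrt{\frac{T}{c_*m}}+2\Big(\frac{b_n}n\Big)^{1/p}. \tag{3.2}
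$$

**The mean of $T$.** Let $(e_{ig})$ be the standard basis of the Euclidean space $\mathbb R^{n\times d}$, whose norm we write as $|\cdot|$. If read $t$ falls on gene $g$ of a cell $i\in G$, set $\xi_t=\sqrt{s_i/u_i}\,e_{ig}$. Otherwise set $\xi_t=0$. The vectors $\zeta_t=\xi_t-\mathbb E'\xi_t$ are conditionally i.i.d. and centered, and
$$
T=\frac1m\Big|\sum_{t=1}^m\zeta_t\Big|^2=\frac1m\sum_t|\zeta_t|^2+\frac2m\sum_{t<t'}\langle\zeta_t,\zeta_{t'}\rangle. \tag{3.3}
$$
Hence $\mathbb E'T=\mathbb E'|\zeta_1|^2\le\mathbb E'|\xi_1|^2\le\sum_is_i$, and so $\mathbb ET\le ns$. By (3.2) and Jensen's inequality, this proves (2.2).

**The variance of $T$.** To prove (2.3) we may assume $c_*m\ge2n$, since otherwise its right side exceeds $2$. The summands on the right of (3.3) are conditionally uncorrelated, because the product of two distinct summands is linear in some $\zeta_t$. Moreover,
$$
\mathbb E'|\zeta_1|^4\le16\,\mathbb E'|\xi_1|^4=16\sum_{i\in G}\frac{s_i^2}{u_i}\le 8m\sum_is_i^2,
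$$
$$
\mathbb E'\langle\zeta_1,\zeta_2\rangle^2\le\mathbb E'\langle\xi_1,\xi_2\rangle^2=\sum_{i\in G}\sum_g(u_iX_{ig})^2\frac{s_i^2}{u_i^2}\le\sum_is_i^2 .
$$
The second line uses, once for each vector, that centering decreases a second moment. Consequently
$$
\operatorname{Var}'T\le\frac1m\mathbb E'|\zeta_1|^4+2\,\mathbb E'\langle\zeta_1,\zeta_2\rangle^2\le10\sum_is_i^2 .
$$

Now $T-ns\le(T-\mathbb E'T)+(\sum_is_i-ns)$. The two terms on the right are centered and uncorrelated, with variances at most $10n\kappa s^2$ and $n\kappa s^2$. Chebyshev's inequality gives
$$
\mathbb P(T>2ns)\le\frac{11\kappa}{n}.
$$
Together with (3.2) and $2\sqrt2<3$, this proves (2.3).

Finally, $(\log n)/n\le1/e$ and $32(1-e^{-1/2})>12$, so (2.4) implies $sn/(c_*m)\le\epsilon^2/12$. The two terms in (2.3) are then at most $0.9\,\epsilon$ and $0.1\,\epsilon$. ∎

### 3.2. Proof of Theorem 2.5

It remains to compare $\mu_n$ with $\mu$. The only outside result we need is Hoeffding's inequality [H2]: for a fixed Borel set $F$ and $x>0$,
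$$
\mathbb P\big(\mu(F)-\mu_n(F)>x\big)\le e^{-2nx^2}.
$$

**Lemma 3.1** (after [WB]). *Assume (2.1), and put $\eta=n^{-1/k}$ and $\rho=\eta^{1-2p/k}$. If $\rho\le r_*$, then $W_p(\mu_n,\mu)\le27L\eta$ with probability at least $1-2\exp(-n^{1-2p/k})$.*

*Proof.* The scale $\rho$ is chosen so that $\rho^\beta=(\eta/\rho)^{k/2}=\eta^p$. Let $r_j=3^{-j}\rho$, and let $J\ge0$ satisfy $\eta\le r_J<3\eta$. For $0\le j\le J$, (2.1) provides a list of at most $r_j^{-k}$ balls of diameter $r_j$ that cover all but mass $r_j^\beta$. Let $A\subset\Delta$ be the set of points covered by every list. Since $\beta\ge1$,
$$
\mu(A^c)\le\sum_jr_j^\beta\le\tfrac32\eta^p .
$$

*Partitions.* Let $\mathcal P_{J+1}$ be the partition of $A$ into points. For $j=J,\dots,0$, assign each part of $\mathcal P_{j+1}$ to the first ball of list $j$ that it meets, and merge the parts assigned to the same ball. This gives a coarser Borel partition $\mathcal P_j$ with at most $r_j^{-k}$ parts. By induction, each part has diameter at most $r_j+2\cdot3r_{j+1}=3r_j$.

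*Deficits.* Let $D_j=\sum_{B\in\mathcal P_j}(\mu(B)-\mu_n(B))_+$. This is the maximum of $\mu(F)-\mu_n(F)$ over the at most $2^{r_j^{-k}}$ unions $F$ of parts. By Hoeffding's inequality and a union bound,
$$
D_j\le\sqrt{r_j^{-k}/n}=(\eta/r_j)^{k/2} \tag{3.4}
$$
fails with probability at most $(2e^{-2})^{r_j^{-k}}\le\exp(-r_j^{-k})$. Since $r_j^{-k}\ge(j+1)\,n^{1-2p/k}$, these probabilities sum to at most $2\exp(-n^{1-2p/k})$. Assume from now on that (3.4) holds for $0\le j\le J$.

*Coupling.* At stage $j=J,\dots,0$, match as much of the remaining mass of $\mu$ and $\mu_n$ as possible inside each $B\in\mathcal P_j$. The partitions are nested, so earlier stages removed equal amounts of the two measures from $B$. Hence the $\mu$-mass in $A$ still unmatched after stage $j$ is exactly $D_j$.

Stage $J$ moves mass at most $1$ by at most $9\eta$. For $j\ge1$, stage $j-1$ moves mass at most $D_j$ by at most $9r_j$. After stage $0$, the remaining mass is $D_0+\mu(A^c)\le\frac52\eta^p$, and we match it arbitrarily, at distance at most $2$. Therefore
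$$
W_p^p(\mu_n,\mu)\le(9\eta)^p+\sum_{j=1}^J(9r_j)^pD_j+\tfrac52(2\eta)^p
\le(9\eta)^p\Big(2+\sum_{j=1}^J(\eta/r_j)^{k/2-p}\Big).
$$
As $\eta/r_j\le3^{j-J}$, the last sum is at most $L$. The lemma follows from $(2+L)^{1/p}\le3L$. ∎

*Proof of Theorem 2.5 and Corollary 2.6.* Because $k>2p$, all sufficiently large $n$ satisfy
$$
\rho\le r_*,\qquad b_n/n\le n^{-p/k},\qquad 2\exp(-n^{1-2p/k})\le1/n .
$$
For such $n$, the triangle inequality, (2.3) and Lemma 3.1 give (2.5) outside an event of probability at most $(11\kappa+1)/n\le12\kappa/n$.

Under (2.4) with $\epsilon=n^{-1/k}$, the first term of (2.5) is at most $0.9\,n^{-1/k}$, which gives the last assertion of the theorem. If $n\asymp(m/s)^{k/(k+2)}$, both terms of (2.5) are of order $(s/m)^{1/(k+2)}$, which gives the corollary. ∎

## 4. Conclusion and future works

The allocation $n\asymp(m/s)^{k/(k+2)}$ balances a sampling error of order $n^{-1/k}$ against a sequencing error of order $\sqrt{sn/m}$. The sequencing error is controlled by the mean and variance of a single quadratic statistic of the reads.

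The identity (3.1) holds for any table of counts, however it was generated. The argument may therefore extend to models with amplification noise or overdispersion, provided the first two moments of $T$ can be estimated. It would also be useful to know for which populations the same allocation remains appropriate when $\widehat\mu_n(m)$ is replaced by a denoised estimator.

## References

[BL] E. Boissard and T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. Henri Poincaré Probab. Stat.* 50 (2014), 539–563.

[D] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40 (1969), 40–50.

[DFM] J. Dedecker, A. Fischer and B. Michel. Concentration of the empirical measure in Wasserstein distance: bounds involving the covering dimension. arXiv:2601.11133.

[H1] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19 (1948), 293–325.

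[H2] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[KKS] J. Kim, S. Kubal and G. Schiebinger. Optimal sequencing depth for single-cell RNA-sequencing in Wasserstein space. *Ann. Statist.* 53 (2025), 2642–2672. arXiv:2409.14326. Statement numbers refer to the revised arXiv version.

[L] Y. Liu. Replication counts for estimating a distribution of means. arXiv:2612.50815.

[MS] J. L. Massera and J. J. Schäffer. Linear differential equations and functional analysis, I. *Ann. of Math.* 67 (1958), 517–573.

[VW] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[WB] J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25 (2019), 2620–2648.

[ZNT] M. J. Zhang, V. Ntranos and D. Tse. Determining sequencing depth in a single-cell RNA-seq experiment. *Nat. Commun.* 11 (2020), 774.

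[ZW] A. Zhang and M. Wang. Spectral state compression of Markov processes. *IEEE Trans. Inform. Theory* 66 (2020), 3202–3231.
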